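# A Short Proof of the Connection between Optimization and Regularization Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Suggala, Prasad and Ravikumar, which says that continuous time gradient descent on a smooth, strongly convex function stays *pointwise* close to the $L_2^2$ regularization path. The original proof derives a differential equation for the regularization path and tracks the distance between the two paths over time. We instead check that the gradient descent iterate almost satisfies the optimality condition of a single regularized problem. This takes one energy inequality, the Cauchy–Schwarz inequality and the triangle inequality, and gives exactly the original bound. The same argument covers a range of penalties, some with strictly smaller bounds, and applies to gradient descent with a positive step size.

## 1 Introduction

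Stopping an optimization algorithm early often has much the same effect as penalizing its objective. One line of work makes this precise through statistical risk. Yao et al. [2007] and Raskutti et al. [2014] analyze early stopped gradient descent (GD) in kernel regression, and Ali et al. [2019] compare the risks of continuous time GD and ridge regression. Paik et al. [2025] derive risk bounds for first order methods from basic inequalities on their iterates.

A second line of work compares the iterates (the *optimization path*) directly with the penalized solutions (the *regularization path*). Suggala et al. [2018] bound the distance between the two paths, at every time, for strongly convex and smooth objectives, and use this to transfer risk bounds from regularized estimators to GD. Ji et al. [2020] compare the limiting directions of the paths when the risk has no minimizer. For convex and smooth objectives, Wu et al. [2025] show that the distance is at most $1/\sqrt2$ times the displacement of GD from its starting point. That bound does not decay with time, so it does not imply the one of Suggala et al.

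The only earlier proof of the strongly convex bound that we know of is the original one. It rests on an ordinary differential equation (ODE) for the regularization path, which Zhu and Liu [2021] later justified in detail for objectives with a continuous Hessian.

In this work, we prove the bound without studying how the regularization path moves. We evaluate the gradient of the regularized objective at the GD iterate and write it as an integral along the optimization path. An elementary inequality bounds the integrand, and strong convexity turns the result into a bound on the distance.

Both tools have precedents. Measuring the error of an approximate solution by the gradient of the regularized objective is standard; Zhu and Liu [2021] do so for path following algorithms. Our bound on the integrand is a continuous time form of the composition rule for averaged operators of Ogura and Yamada [2002]; see Combettes and Yamada [2015, Propositions 2.1, 2.4 and 2.5]. We prove the form we need from scratch.

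Our main contribution is the integral representation that joins these tools, and the resulting proof of Theorem 1 of Suggala et al. [2018] with its hypotheses and constants unchanged. As by-products, we obtain a better relation between time and penalty, and a version in discrete time.

## 2 Strongly Convex Loss

Throughout, $\|\cdot\|$ is the Euclidean norm and $f:\mathbb R^p\to\mathbb R$ is twice differentiable, $m$ strongly convex and $M$ smooth. That is, $mI\preceq\nabla^2f\preceq MI$ with $0<m\le M$. The optimization path from $\theta_0$ is the solution of

$$\dot\theta(t)=-\nabla f(\theta(t)),\qquad\theta(0)=\theta_0 .$$

The regularization path is given by $\underline\theta(0)=\theta_0$ and, for $\nu>0$,

$$\underline\theta(\nu)=\operatorname*{argmin}_\theta\; f(\theta)+\frac1{2\nu}\|\theta-\theta_0\|^2 .$$

**Theorem 1** (Suggala et al. [2018, Theorem 1]). *Put $\kappa=m/M$, $c=\frac{2\kappa}{1+\kappa}$ and $\nu(t)=\frac1{cm}\left(e^{cMt}-1\right)$. For every $t\ge0$,*

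$$\|\theta(t)-\underline\theta(\nu(t))\|\le\frac{\|\nabla f(\theta_0)\|}{m}\left(e^{-mt}+\frac{c}{1-c-e^{cMt}}\right).$$

The complete proof is in Appendix A. The last fraction equals $-1/(1+m\nu(t))$, which is the form in which it arises there.

**Comparison with the original proof.** The argument of Suggala et al. has four stages.

1. It differentiates the optimality condition to obtain an ODE for $\underline\theta(\nu)$.
2. It solves a differential inequality for $\|\nabla f(\underline\theta(\nu))\|^2$.
3. It bounds both ends of the spectrum of $\dot\nu\,(I+\nu\nabla^2f)^{-1}$ and determines which bound is farther from $1$.
4. It derives a second differential inequality, for the distance between the paths, and solves it.

Our proof uses none of these stages. It inverts no matrix and needs no Grönwall or ODE comparison argument. All it uses about $\underline\theta(\nu)$ is that the gradient of the regularized objective vanishes there.

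The particular choice of $\nu(t)$ enters the estimate through a single scalar inequality, so the same proof gives a more general statement.

**Theorem 2** (Other Relations). *Let $t>0$ and*

$$\nu\ \ge\ \nu_*(t):=\int_0^te^{mr}\left(1+\frac{M-m}{2}\,r\right)dr .$$

*Then*

$$\|\theta(t)-\underline\theta(\nu)\|\le\frac{\|\nabla f(\theta_0)\|}{m}\left(e^{-mt}-\frac1{1+m\nu}\right).\tag{1}$$

Equality holds for $f(\theta)=\frac m2\|\theta\|^2$, where $\theta(t)=e^{-mt}\theta_0$ and $\underline\theta(\nu)=\theta_0/(1+m\nu)$.

Theorem 2 also contains Theorem 11 of Suggala et al. [2018]. That result is (1) for $\nu=\int_0^te^{ar}dr$ with $\frac{m+M}2\le a\le M$, and for such $a$ we have $e^{ar}\ge e^{mr}(1+\frac{M-m}2r)$. When $M>m$, the value $\nu_*(t)$ is strictly smaller than these choices and than $\nu(t)$. Since the right side of (1) increases with $\nu$, it gives a strictly smaller bound.

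### 2.1 Extension to Discrete Time

Replacing integrals by sums, we can treat the iterates $\theta^{k+1}=\theta^k-\eta\nabla f(\theta^k)$, started at $\theta^0=\theta_0$.

**Theorem 3.** *Let $0<\eta<\frac2{m+M}$, $q=1-\eta m$ and $\delta_\eta=\frac{\eta(M-m)}{2-\eta(m+M)}$. If $k\ge1$ and $\nu\ge\eta\sum_{i=1}^kq^{-i}(1+\delta_\eta i)$, then*

$$\|\theta^k-\underline\theta(\nu)\|\le\frac{\|\nabla f(\theta_0)\|}{m}\left(q^k-\frac1{1+m\nu}\right).$$

## 3 Summary and Future Work

For strongly convex and smooth objectives, the closeness of the two paths follows from one inequality on the gradients along the optimization path. That inequality uses Euclidean geometry, and we have not treated the mirror descent extension of Suggala et al. [2018]. Finding a Bregman analogue is a natural next step. We also leave open the smallest $\nu$ for which (1) holds for every admissible $f$.

## A Proof of Theorem 1

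Write

$$\delta=\frac{M-m}2,\qquad w(s)=e^{ms}\nabla f(\theta(s)),\qquad G=\|w(0)\|=\|\nabla f(\theta_0)\| .$$

We use one auxiliary lemma, proved in Appendix A.1.

**Lemma 1.** *If $0\le s\le t$ and $\lambda\ge1+\delta(t-s)$, then $\|\lambda w(t)-w(s)\|\le(\lambda-1)\,G$.*

Both sides of the theorem vanish at $t=0$, so fix $t>0$ and write $\nu$ for $\nu(t)$. Define $\lambda(r)=e^{-mr}\dot\nu(r)$. Since $cM-m=c\delta$ and $\kappa\le c\le1$,

$$\lambda(r)=\frac{e^{c\delta r}}{\kappa}\ge\frac{1+c\delta r}{\kappa}\ge1+\delta r .\tag{2}$$

The function $F(\theta)=\nu f(\theta)+\frac12\|\theta-\theta_0\|^2$ is $(1+m\nu)$ strongly convex and is minimized at $\underline\theta(\nu)$. Hence

$$(1+m\nu)\,\|\theta(t)-\underline\theta(\nu)\|\le\|\nabla F(\theta(t))\| .\tag{3}$$

By the definitions of $\lambda$ and $w$, we have $\int_0^te^{-ms}\lambda(t-s)\,ds=\nu e^{-mt}$ and $\dot\theta(s)=-e^{-ms}w(s)$. Therefore

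$$\nabla F(\theta(t))=\nu e^{-mt}w(t)+\theta(t)-\theta_0=\int_0^te^{-ms}\big[\lambda(t-s)\,w(t)-w(s)\big]\,ds .\tag{4}$$

By (2), Lemma 1 applies to the bracket, so

$$\|\nabla F(\theta(t))\|\le G\int_0^te^{-ms}\big(\lambda(t-s)-1\big)\,ds=\frac Gm\Big((1+m\nu)e^{-mt}-1\Big).\tag{5}$$

Combining (3) and (5) and dividing by $1+m\nu=(e^{cMt}+c-1)/c$ proves the theorem. ∎

### A.1 Proof of Lemma 1

The chain rule gives $\dot w=-Bw$, where $B(r)=\nabla^2f(\theta(r))-mI$ is symmetric with eigenvalues in $[0,2\delta]$. So $w$ is locally Lipschitz, $\|w\|$ is non-increasing, and

$$\|\dot w\|^2=\|Bw\|^2\le2\delta\,\langle Bw,w\rangle=-\delta\,\frac d{dr}\|w\|^2 .$$

Put $a=w(t)$ and $b=w(s)$. By Cauchy–Schwarz,

$$\|a-b\|^2\le(t-s)\int_s^t\|\dot w\|^2\,dr\le\delta(t-s)\big(\|b\|^2-\|a\|^2\big)\le(\lambda-1)\big(\|b\|^2-\|a\|^2\big).$$

Expanding the squares gives the standard identity (cf. Bauschke and Combettes [2011, Corollary 2.14])

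$$\|\lambda a-b\|^2=(\lambda-1)^2\|b\|^2+\lambda\Big[\|a-b\|^2-(\lambda-1)\big(\|b\|^2-\|a\|^2\big)\Big].\tag{6}$$

The bracket is at most zero and $\|b\|\le G$, which proves the lemma. ∎

## B Proof of Theorem 2

Take $\lambda(r)=\frac{\nu}{\nu_*(t)}(1+\delta r)$. Then $\lambda(r)\ge1+\delta r$ and $\int_0^te^{-ms}\lambda(t-s)\,ds=\nu e^{-mt}$. These are the only properties of $\lambda$ used in (3)–(5), and those give (1). ∎

## C Proof of Theorem 3

The condition on $\eta$ gives $q>0$. Let $w_j=q^{-j}\nabla f(\theta^j)$, and let $H_j$ be the average of $\nabla^2f$ over the segment from $\theta^j$ to $\theta^{j+1}$. Then $\nabla f(\theta^{j+1})=(I-\eta H_j)\nabla f(\theta^j)$, so

$$w_{j+1}=(I-B_j)w_j,\qquad B_j=\frac\eta q\,(H_j-mI).$$

Each eigenvalue $\beta$ of the symmetric matrix $B_j$ satisfies $0\le\beta\le\eta(M-m)/q<2$. Thus $\beta/(2-\beta)\le\delta_\eta$, and so $\beta^2\le\delta_\eta\big(1-(1-\beta)^2\big)$. It follows that $\|w_j\|$ is non-increasing and

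$$\|w_{j+1}-w_j\|^2\le\delta_\eta\big(\|w_j\|^2-\|w_{j+1}\|^2\big).$$

By Cauchy–Schwarz, $\|w_k-w_j\|^2\le\delta_\eta(k-j)\big(\|w_j\|^2-\|w_k\|^2\big)$ for $j\le k$. Identity (6) then gives

$$\|\lambda w_k-w_j\|\le(\lambda-1)\,G\qquad\text{whenever }\lambda\ge1+\delta_\eta(k-j).$$

By the hypothesis on $\nu$, we can choose $\lambda_i\ge1+\delta_\eta i$ with $\nu=\eta\sum_{i=1}^kq^{-i}\lambda_i$. With $F$ as in Appendix A,

$$\|\nabla F(\theta^k)\|=\Big\|\eta\sum_{j=0}^{k-1}q^j\big(\lambda_{k-j}w_k-w_j\big)\Big\|\le G\eta\sum_{j=0}^{k-1}q^j(\lambda_{k-j}-1)=\frac Gm\Big((1+m\nu)q^k-1\Big).$$

Inequality (3), with $\theta^k$ in place of $\theta(t)$, finishes the proof. ∎
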